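# TRAINING SCHEDULE ORDER SELECTS ANY GLOBAL MINIMUM OF A GENERIC LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several minima fit the data equally well, small-step gradient descent with isotropic Gaussian noise and a constant schedule has no exponential preference among them. We prove that the order of a repeated schedule creates such a preference, and that the preference can be arbitrary. For an open dense set of smooth losses in any dimension, two learning rates used equally often can be ordered to select any prescribed global minimum, while the reversed order selects any other. More generally, every assignment of global minima to the cyclic orders of $K$ training phases is realized. Selection holds in the long run from every initialization, even when the minima have identical neighborhoods. Its cause is the timing of barrier crossings. We also solve the long-period limit of ordinary warm restarts at full amplitude. Between adjacent minima of equal loss, restarts favor the smaller least Hessian eigenvalue. The reversed cycle obeys a different, nonlocal rule, and in an explicit example it selects the sharper minimum.

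## 1 INTRODUCTION

A nonconvex training problem can have several separate solutions of equal loss. We ask whether the order of the learning rates can decide which of them training eventually occupies, how freely it can decide, and what the schedules in common use choose.

Anonymous (2027) showed that order matters in a rank-two matrix completion problem: a control cycle and its reversal reach different completions with the same fit and spectrum. That effect is a displacement inside one connected family of solutions, measured from a shared checkpoint in a specially structured model. We study the choice between separate basins of a general loss, after the initialization has been forgotten. We show that order alone can put all but exponentially small probability on any one global minimum.

The explanation lies in how barriers are crossed. The likeliest escape from a minimum retraces the gradient descent path from a saddle. It needs the most help from noise where that path is steepest. Under a periodic schedule, escapes occur at the phase that best aligns this demand with the available noise. The two sides of a saddle have different demands, so a cycle assists them unequally. Reordering the cycle changes the alignment without changing how often any control is used.

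We give three results:

- We express the long-run probabilities of all minima under a weakly modulated schedule through the loss curves of noiseless gradient flow (Theorem 1).
- We prove that, for a generic loss, the map from schedule orders to selected global minima can be any map (Theorem 2).
- We determine what long warm-restart cycles and their reversals favor, with no smallness assumption on their amplitude (Theorem 4).

## 2 RELATED WORK

**Selection inside a family of solutions.** Label noise moves SGD along a manifold of interpolating solutions (Damian et al., 2021; Li et al., 2022). Anonymous (2027) isolate the part of this motion that depends on order and forecast it from checkpoint derivatives. We adopt their comparison of schedules that use each control equally often. Our noise model differs from theirs, and the effect we study is not determined by derivatives at the solutions.

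**Long-run laws of noisy training.** With constant isotropic noise, the diffusion model of SGD has a Gibbs law. It weights isolated minima of equal loss by their Hessian determinants (Hwang, 1980; Jastrzębski et al., 2017). Azizian et al. (2024) obtain large deviations for constant-step SGD using the theory of Freidlin & Wentzell (2012). Appendix A adapts that theory to repeated schedules. Its discrete-time form is due to Kifer (1990), and balance equations for rate functions appear in Puhalskii (2023).

**Cyclical schedules.** Cyclical rates and warm restarts are standard tools (Smith, 2017; Loshchilov & Hutter, 2017). Their association with wide minima has empirical support (Jastrzębski et al., 2017) and has been illustrated in a single valley (Wang & Wu, 2023). Cyclical samplers (Zhang et al., 2020) can assign incorrect weights to modes (Wang et al., 2024). Theorem 4 identifies the notion of flatness that governs restarts in our model and shows that it depends on orientation.

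**Ratchets and driven escape.** Temperature oscillations can transport particles in asymmetric potentials (Reimann et al., 1996), and Sinitsyn (2009) reviews the related pumping effects. The closest work concerns the logarithmic susceptibility: a weak periodic force changes an activation energy by its overlap with the escape path, optimized over phase (Smelyanskiy et al., 1997; Dykman et al., 1997; Chao & Tao, 2022). Theorem 1 is a rigorous version of that idea for a modulated temperature and an arbitrary number of minima. The proof of Theorem 2 also borrows chirps and matched filters from radar (Klauder et al., 1960). To our knowledge, Theorems 2 and 4 have no counterpart in this literature.

## 3 REPEATED SCHEDULES AND BARRIER RESPONSE

### 3.1 THE LEARNER AND THE MEANING OF SELECTION

Losses $L:\mathbb R^d\to\mathbb R$ are smooth, have bounded Hessian, and satisfy $\langle\nabla L(x),x\rangle\ge c\|x\|^2-C$ with $c>0$. With independent standard Gaussian vectors $\zeta_k$, the learner is

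$$\theta_{k+1}=\theta_k-\eta h_k\big(\nabla L(\theta_k)+\sqrt{\tau_k}\,\zeta_k\big).\tag{1}$$

The control pair $(h_k,\tau_k)$ lies in a fixed compact subset of $(0,\infty)^2$. We assign update $k$ the *duration* $\eta h_k$ and the *temperature* $h_k\tau_k/2$.

A *cycle* specifies, for each small $\eta$, a finite word of controls that is repeated forever. It has period $P$ and *profile* $T$ if, as $\eta\to0$, its duration tends to $P$ and its temperature converges weakly to the $P$-periodic function $T$. Weak convergence means locally uniform convergence of the time integrals. Reversing the word replaces $T(t)$ by $T(-t)$.

For small $\eta$, the law at the end of the $M$th repetition converges as $M\to\infty$ to a law $\mu_\eta$ that does not depend on $\theta_0$ (Appendix A). The cycle *selects* a set $Z$ if, for every $r>0$,

$$\limsup_{\eta\to0}\ \eta\log\mu_\eta\{\operatorname{dist}(\theta,Z)\ge r\}<0.$$

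### 3.2 A FIRST-ORDER SELECTION LAW

Call $L$ *regular* if it has the following Morse–Smale properties.

- Its critical set has finitely many components. Each is a nondegenerate point or a compact manifold of global minimizers whose Hessian is positive definite in the normal directions. A locally minimizing component is called a *minimum*.
- The remaining critical points have distinct losses.
- The two gradient-flow trajectories leaving each index-one saddle, called its *branches*, end at minima.

Regard each index-one saddle as an edge between the ends of its branches. Process the saddles by increasing loss, keeping those whose ends are not yet connected. The result is a spanning tree on the minima, the *barrier tree*.

Write $L_i$ for the loss at minimum $i$. For the branch $\gamma_{s,i}$ from a saddle $s$ to $i$, and a bounded periodic function $f$, define the *descent profile* and the *gain*

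$$\rho_{s,i}(t)=-\frac{d}{dt}L(\gamma_{s,i}(t)),\qquad G_{s,i}(f)=\max_a\int_{\mathbb R} f(a-t)\rho_{s,i}(t)\,dt.\tag{2}$$

The descent profile equals $\|\nabla L(\gamma_{s,i})\|^2$ and has total mass $L(s)-L_i$. The gain does not depend on the time origin of the branch.

**Theorem 1 (Selection under weak modulation)** *Let $L$ be regular and $T=\bar T(1+\delta f)$. For all sufficiently small $\delta>0$, the laws $\mu_\eta$ satisfy a large deviation principle with speed $1/\eta$. Its rate function takes a value $E_i$ on each minimum and is positive off the minima. For every tree edge $s$ with ends $i,j$,*

$$\bar T(E_i-E_j)=L_i-L_j+\delta\big[G_{s,i}(f)-G_{s,j}(f)\big]+o(\delta).\tag{3}$$

*If one minimum has strictly smallest $E_i$, the cycle selects it.*

Thus minimum $i$ has probability $e^{-E_i/\eta}$ to exponential order. When the losses tie, the gains decide, and the side with the smaller gain is favored (Figure 1). Appendix B gives the proof.

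| Cycle $f$ | Gain of profile $(1,2,3)$ | Gain of profile $(3,2,1)$ | Favored side |
|---|---|---|---|
| $(1,0,-1)$ | 2 | 1 | second |
| $(-1,0,1)$ | 1 | 2 | first |

Figure 1: **Equal barriers respond differently to order.** These idealized profiles and cycles are constant on three unit intervals. Both barriers have height 6. Reversal exchanges their gains.

## 4 ARBITRARY SELECTION WITH FIXED LOCAL GEOMETRY

### 4.1 LOSSES AND ORDERS

Fix a loss $L_0$ with minimum value zero, whose global minima are finitely many points or manifolds as in Section 3.2. Choose $a_0>0$ so that $\{L_0\le a_0\}$ contains no other critical point. Take an open ball containing this set and all critical points, and let $O$ be the ball with this set removed.

Let $\mathcal L$ consist of the smooth losses that are positive on $O$ and equal $L_0$ elsewhere, with the $C^\infty$ topology. All members of $\mathcal L$ have the same global minima and agree near them. The neighborhoods of different minima may even be congruent.

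A *phase* is a word of controls. An *order* of $K$ phases arranges them in a cycle, using each phase once, either forward or backward. Cyclic shifts count as the same order. Write $\mathcal O_K$ for the set of orders. All orders use exactly the same multiset of controls.

### 4.2 THE SELECTION THEOREM

**Theorem 2 (Every assignment of minima to orders is realized)** *For each $K\ge1$ there is an open dense set of losses in $\mathcal L$ with the following property. Take any two control pairs with different temperatures and any map $J$ from $\mathcal O_K$ to the global minima. There are $K$ phases such that:*

1. *each phase uses only these two control pairs, and uses them equally often;*
2. *the number of switches between them is independent of $\eta$;*
3. *for every $\pi\in\mathcal O_K$, the cycle with order $\pi$ selects $J(\pi)$.*

For $K=1$, a cycle selects one prescribed minimum and its exact reversal selects another. The controls can be the learning rates $\eta$ and $1.01\eta$ at a single noise level. By Baire's theorem, a dense set of losses has the property for all $K$ simultaneously.

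The theorem rules out a general prediction from any schedule summary that identifies two distinct orders for every choice of phases. Derivatives at the solutions cannot supply the missing information, since they are the same throughout $\mathcal L$.

**Proof outline and stability.** Each phase carries a different chirp. We perturb the loss along each branch so that its descent profile responds to a chosen set of orders. At high frequency, a perturbation that is small in any given $C^p$ norm dominates the response of the original loss. Equation (3) then directs every tree edge toward the target. Appendix C gives the construction. Concentration near the target survives small changes of the loss (Corollary A.2), so the ties need not be exact.

At a single barrier, the obstruction to weak modulation has an exact description. It is a form of the convolution criterion for comparing translation experiments (Boll, 1955).

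**Proposition 3 (The obstruction at one barrier)** *Let $s$ join minima $i,j$ of equal loss. Then $G_{s,i}(f)\le G_{s,j}(f)$ for every bounded periodic $f$ if and only if $\rho_{s,i}$ is the convolution of $\rho_{s,j}$ with a probability measure.*

## 5 WARM RESTARTS AND THEIR REVERSAL

Theorem 2 uses designed cycles. We now consider a cycle that jumps to its highest temperature and then cools gradually, together with its reversal:

$$T^+(t)=\frac{T_*}{1+B(t/P)}\quad(0\le t<P),\qquad T^-(t)=T^+(-t).$$

Here $B\in C^1([0,1])$ is nondecreasing, $B(0)=0$, and $B'(x)\sim c_Bqx^{q-1}$ as $x\downarrow0$, with $c_B>0$ and $q\ge1$. Linear decay of the learning rate to a positive floor has $q=1$. Cosine decay to a positive floor has $q=2$.

Let a tree edge $s$ join two isolated minima $x_i,x_j$ of equal loss, and put $\Delta=L(s)-L_i$. Let $\lambda_i$ be the least Hessian eigenvalue at $x_i$, and let $-\nu$ be the negative eigenvalue at $s$. Fix the time origin of both branches by $\|\gamma(t)-s\|\sim e^{\nu t}$ as $t\to-\infty$. The *mean descent time* is

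$$m_i=\frac1\Delta\int_{\mathbb R}t\,\rho_{s,i}(t)\,dt.$$

Assume $\liminf_{t\to\infty}e^{\lambda_it}\|\gamma_{s,i}(t)-x_i\|>0$, and likewise for $j$. This fails only if a branch lies in a strong stable manifold. It is automatic in one dimension.

**Theorem 4 (Long restart cycles)** *Let $L$ be regular. For all sufficiently large $P$, both cycles have a large deviation principle as in Theorem 1. As $P\to\infty$, their rates satisfy*

$$T_*(E_j^+-E_i^+)=c_B\Delta\Big(\frac{q\log P}{2P}\Big)^{q}\big(\lambda_i^{-q}-\lambda_j^{-q}+o(1)\big),\tag{4}$$

$$T_*(E_j^--E_i^-)=\frac{c_Bq\Delta}{P}\Big(\frac{q\log P}{2\nu P}\Big)^{q-1}\big(m_i-m_j+o(1)\big).\tag{5}$$

*Suppose these are the only global minima and $P$ is large. Restarts select $x_i$ if $\lambda_i<\lambda_j$. Their reversal selects $x_i$ if $m_i>m_j$.*

After a restart, a fluctuation needs a time of order $\log P/\lambda_i$ to grow away from the minimum. The schedule cools during that time, so the flatter minimum is harder to leave. In the reversed cycle, the climb must finish before the temperature drops. The logarithmic delay then occurs at the saddle, which both sides share, and it cancels. Appendix D proves both expansions.

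**An explicit reversal.** Near $[-1,1]$, take the least-squares loss

$$L(x)=\tfrac14(1-x^2)^2e^{x^3},$$

and extend it with quadratic growth and no further critical points. Its minima are $\pm1$, with $\lambda_\pm=2e^{\pm1}$. Its saddle is $0$, with $\nu=1$ and $\Delta=1/4$. For $0<x<1$,

$$\frac{|L'(\pm x)|}{L(\pm x)}=\frac{4x}{1-x^2}\mp3x^2.$$

Integration by parts gives $\Delta m_\pm=\lim_{y\downarrow0}\big[\Delta\log y+\int_y^1L(\pm x)/|L'(\pm x)|\,dx\big]$. Hence

$$m_+-m_-=\int_0^1\frac{24(1-x^2)^2}{16-9x^2(1-x^2)^2}\,dx\ge\frac45.$$

Long linear or cosine restart cycles therefore select $-1$. The same learning rates in reverse select $+1$, whose curvature is $e^2$ times larger.

## 6 DISCUSSION AND LIMITATIONS

Our noise is additive, isotropic and Gaussian. This is why minima of equal loss tie under a constant schedule. Label noise and minibatch noise can break the tie on their own, and we do not claim that order can override them.

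The number of repetitions tends to infinity before $\eta$ tends to zero. Barrier crossings take exponentially many updates in this regime, so the results describe long-run selection and give no fast steering method.

Theorem 2 is generic in the topological sense. Its proof gives no uniform lower bound on the exponent and does not certify a particular architecture. An isometry preserving the loss, for example, forces the minima it exchanges to have equal probability. For a given loss, Theorems 1 and 4 provide explicit criteria.

## 7 CONCLUSION

For a generic loss, the order of two learning rates is enough to choose among all global minima, and different orders can be given unrelated outcomes. The choice is governed by the descent paths from the saddles. For warm restarts this yields a precise preference for flatness, which reversal of the cycle can overturn.

## A STATIONARY LAWS AND BALANCE EQUATIONS

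**Action and transition costs.** Let $L$ be regular. For an absolutely continuous path $\phi$, set

$$u=\dot\phi+\nabla L(\phi),\qquad v=\dot\phi-\nabla L(\phi),\qquad S_T(\phi)=\int\frac{\|u\|^2}{4T}\,dt.$$

We repeatedly use the identity

$$\tfrac14\|u\|^2=\tfrac14\|v\|^2+\tfrac{d}{dt}L(\phi).\tag{6}$$

Let $V_T(x,y)$ be the infimum of $S_T$ over paths from $x$ at time zero to $y$ at a positive multiple of $P$. The subscript $1$ denotes $T\equiv1$. Let $\mathcal C$ be the set of critical components and $\mathcal M$ the set of minima. The following properties are elementary.

(a) $V_T$ satisfies the triangle inequality. It vanishes within a critical component $z$, along which a path can move slowly. Straight segments give $V_T(z,x),V_T(x,z)\le C\operatorname{dist}(x,z)^2$. Paths can rest at critical points, so any starting time and duration are allowed between components.

(b) By (6), raising the loss by $\ell$ costs at least $\ell/\sup T$. Hence $V_T(i,y)>0$ whenever $i\in\mathcal M$ and $y\notin i$.

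(c) Every component reaches some minimum at zero cost. Indeed, a critical point that is not a minimum has arbitrarily close points of lower loss. These flow to lower components, of which there are finitely many.

(d) A path with bounded action, starting in a given compact set, can be at distance at least $r$ from the critical set at only boundedly many multiples of $P$. To see this, expand $\|u\|^2$ to bound $\int(\|\dot\phi\|^2+\|\nabla L\|^2)$. Each period starting at such a point contributes a fixed positive amount, because the path either moves by $r/2$ or keeps its gradient bounded away from zero.

Call $(E_i)_{i\in\mathcal M}$ *balanced* if $\min_iE_i=0$, if $E_j\le E_i+V_T(i,j)$ for all $i,j$, and if every nonempty proper subset $A\subset\mathcal M$ satisfies

$$\min_{i\in A,\,j\notin A}[E_i+V_T(i,j)]=\min_{i\in A,\,j\notin A}[E_j+V_T(j,i)].\tag{7}$$

**Lemma A.1 (Limits of stationary laws)** *Let $\eta_n\to0$. Run (1) with words whose durations tend to $P$ and whose temperatures tend weakly to $T$, and with losses satisfying $\nabla L_n\to\nabla L$ uniformly. Along a subsequence, the stationary laws satisfy a large deviation principle with speed $1/\eta_n$ and good rate function*

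$$E(y)=\min_{i\in\mathcal M}[E_i+V_T(i,y)],$$

*where $(E_i)$ is balanced.*

**Proof.** *Tightness.* Put $W(x)=\exp(a\|x\|^2/\eta)$. The deterministic part of an update has squared norm at most $(1-c\eta)\|x\|^2+C\eta$, and the noise variance is $O(\eta^2)$. For small fixed $a$, Gaussian integration gives

$$\mathbb E[W(\theta_{k+1})\mid\theta_k=x]\le Ce^{-c'\|x\|^2}W(x)\le\tfrac12W(x)+e^{C/\eta}.$$

The transition density over one cycle is positive and continuous. The drift criterion (Meyn & Tweedie, 2009, Chapter 15) therefore gives a unique stationary law and convergence to it from every start. Moreover $\int W\,d\mu_\eta\le2e^{C/\eta}$, so the laws are exponentially tight. A subsequence satisfies a large deviation principle with some good rate $E$ (Dembo & Zeitouni, 1998, Lemma 4.1.23).

*Paths.* Let $(\Theta_l)_{l\in\mathbb Z}$ be the stationary chain at cycle ends. Its accumulated noise at update times can be written $\sqrt{\eta_n}\,\mathsf W(2\int_0^tT_n)$, where $\mathsf W$ is a Brownian motion and $T_n$ is the executed temperature. By Gronwall's inequality, the iterates converge, uniformly over compact sets of initial points $x$ and driving paths $w$, to the solution of

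$$\phi(t)=x-\int_0^t\nabla L(\phi)+w\Big(2\int_0^tT\Big).$$

Schilder's theorem, exponential equivalence and the contraction principle give $(\Theta_0,\dots,\Theta_M)$ the rate $\inf[E(\phi(0))+S_T(\phi)]$. The infimum is over paths with the given values at multiples of $P$. By stationarity, for every $M\ge1$,

$$E(y)=\min\{E(\phi(0))+S_T(\phi):\phi(MP)=y\}.$$

Write $Q(x,y)=E(x)+V_T(x,y)$. Then $E(y)\le Q(x,y)$, so $E$ is finite and constant on each critical component. For large $M$, property (d) places a minimizing path within $r$ of some $z\in\mathcal C$ at an intermediate cycle end. Thus $E(y)\ge Q(z,y)-Cr^2$. Letting $r\to0$ gives $E(y)=\min_{z\in\mathcal C}Q(z,y)$.

*Balance on critical components.* Split $\mathcal C$ into nonempty sets $A$ and $A^c$, and take disjoint $r$-neighborhoods of the components. Label each time by the side whose neighborhoods the chain visited most recently. By stationarity, a change of label from $A$ to $A^c$ has the same probability $p_n$ as the opposite change.

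A passage from $A$ to $A^c$ in $M$ cycles has probability at most $Mp_n$. Therefore

$$\liminf\eta_n\log p_n\ge-\min_{A\times A^c}Q.$$

An opposite change requires either a passage from $A^c$ to $A$ within $M$ cycles, or $M$ consecutive cycle ends outside all the neighborhoods. By (d), the rate of the latter event tends to infinity with $M$. Hence

$$\limsup\eta_n\log p_n\le-\min_{A^c\times A}Q+Cr^2.$$

Letting $r\to0$ and exchanging the sides proves balance on $\mathcal C$.

*Removing the saddles.* Call $z$ deficient if $E(z)<\min_{i\in\mathcal M}Q(i,z)$. Minima are not deficient. Suppose deficient components exist, and let $A$ contain those with the least value $e$ of $E$. By (c) and balance, $Q(z',z)\le e$ for some $z'\notin A$ and $z\in A$. Since $E(z')\le e$, the component $z'$ is not deficient. The triangle inequality then shows that $z$ is not deficient, a contradiction. This proves the formula for $E$.

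Finally fix $A\subset\mathcal M$, and let $e$ be the left side of (7). Enlarge $A$ by every $z\notin\mathcal M$ such that $E(z)<Q(j,z)$ for all $j\in\mathcal M\setminus A$. Each component $z'$ outside the enlargement has $E(z')=Q(j,z')$ for some such $j$. Balance on $\mathcal C$ and the triangle inequality therefore give $Q(j,z)\le e$ for some $j\in\mathcal M\setminus A$ and some $z$ in the enlargement.

If $z\in A$, the right side of (7) is at most $e$. Otherwise $E(z)=Q(i,z)<e$ for some $i\in A$. A minimum $i'$ reached from $z$ at zero cost must then belong to $A$, by the definition of $e$. Thus $Q(j,i')\le e$, with the same conclusion. Exchanging $A$ and its complement proves (7). □

**Corollary A.2 (Stability)** *Suppose the balanced vector for $(L,T)$ is unique and vanishes only at $i$. Fix $r>0$. If $\nabla L'$ is uniformly close enough to $\nabla L$, and $T'$ has the same period and is weakly close enough to $T$, then the stationary mass at distance at least $r$ from $i$ is exponentially small. For $L'=L$, all sufficiently close profiles select $i$.*

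**Proof.** Otherwise choose $(L_n,T_n)\to(L,T)$ and $\eta_n\to0$ for which $\eta_n$ times the logarithm of this mass tends to zero. Lemma A.1 and (b) contradict this. For the last claim, take $r$ smaller than the distance from $i$ to the other minima and apply Lemma A.1 to $(L,T')$. Every resulting rate function can vanish only at $i$. □

## B BARRIER CROSSINGS AND FIRST-ORDER RESPONSE

We use one fact from Morse theory (Milnor, 1963). Two minima lie in the same component of $\{L<\ell\}$ exactly when a chain of index-one saddles below level $\ell$ connects them. It implies that the barrier tree spans the minima.

Fix a tree edge $s$ with ends $i,j$. Let $\Omega$ be the component of $\{L<L(s)\}$ containing $i$. Then $j$ lies outside $\Omega$, and $s$ is the only critical point on $\partial\Omega$.

Consider a path from a minimum $l$ in $\Omega$ to a minimum $l'$ outside it, extended by constants to all times. Its *excess* is $X=L_l+S_1(\phi)-L(s)$. For every $t_0$, (6) gives

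$$X=\frac14\int_{-\infty}^{t_0}\|v\|^2+\frac14\int_{t_0}^\infty\|u\|^2+L(\phi(t_0))-L(s).\tag{8}$$

Taking $t_0$ to be the exit time from $\Omega$ shows that $X\ge0$. Also $L(\phi)\le L(s)+X$ throughout the path.

Conversely, follow $\phi(t)=\gamma_{s,i}(a-t)$ up to $s$ and then descend freely to $j$. Truncating the infinite ends costs arbitrarily little. This gives

$$V_T(i,j)\le\inf_a\int_{\mathbb R}\frac{\rho_{s,i}(t)}{T(a-t)}\,dt.\tag{9}$$

**Lemma B.1 (Nearly optimal crossings)** *Suppose paths $\phi_n$ from $l$ to $l'$ have excess tending to zero. Then $(l,l')=(i,j)$. Along a subsequence there are times $a_n,b_n$ with the following properties.*

1. *The exit time $t_n$ from $\Omega$ satisfies $t_n-a_n\to\infty$ and $b_n-t_n\to\infty$.*
2. *Locally uniformly, $\phi_n(a_n-\cdot)\to\gamma_{s,i}$ and $\phi_n(b_n+\cdot)\to\gamma_{s,j}$.*
3. *For a prescribed small ball around $s$ and some fixed $R_0$, the path stays in that ball during $[a_n+R_0,b_n-R_0]$.*
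4. *In $L^1(\mathbb R)$, $\frac14\|u_n(a_n-\cdot)\|^2\to\rho_{s,i}$.*

**Proof.** By (8), $v_n\to0$ in $L^2$ before $t_n$, and $u_n\to0$ in $L^2$ afterwards. Suppose $\phi_n(t_n)$ approached a regular point of $\partial\Omega$. The path would then follow gradient flow a fixed depth back into $\Omega$, and its remaining action could not lift it out. Hence $\phi_n(t_n)\to s$.

Both $\phi_n(t_n-t)$ and $\phi_n(t_n+t)$, for $t\ge0$, solve gradient descent with forcing that tends to zero in $L^2$. Center each at its first exit from the prescribed ball. By Gronwall's inequality, these exit times tend to infinity, and a subsequence of the centered paths converges locally uniformly to a gradient trajectory. That trajectory stays in the ball for all negative times, so it is a branch of $s$.

Once a path has followed this branch close to its minimum, its small forcing cannot remove it from a neighborhood of that minimum. Thus $l,l'\in\{i,j\}$, which forces $(l,l')=(i,j)$. Constant time shifts give claims 1–3.

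Since $u_n=v_n+2\nabla L(\phi_n)$, claim 4 holds on compact intervals. The total masses also converge, both to $L(s)-L_i$. This gives convergence in $L^1(\mathbb R)$. □

**Lemma B.2 (Tree equations)** *Suppose $V_{T_n}\to V_1/\bar T$ on pairs of minima. For all large $n$, the balanced vector for $T_n$ is unique and satisfies*

$$E_j-E_i=V_{T_n}(i,j)-V_{T_n}(j,i)\tag{10}$$

*on every tree edge. It converges to $(L_i-\min L)/\bar T$.*

**Proof.** Take $\bar T=1$. Balanced vectors are bounded, and every limit $E$ is balanced for $V_1$. Reversing paths in (6) shows that $H(l,l')=L_l+V_1(l,l')$ is symmetric.

Let $A$ minimize $E_l-L_l$. If $A$ were proper, symmetry of $H$ would make the right side of (7) strictly larger than the left. Hence $E_l=L_l-\min L$.

Now take $A$ to be the minima in $\Omega$. By (8), (9) and Lemma B.1, the pair $(i,j)$ uniquely minimizes $H$ on $A\times A^c$. For large $n$, it therefore attains both minima in (7). This proves (10). The tree equations and $\min E_i=0$ determine the vector, and Lemma A.1 supplies existence. □

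**Proof of Theorem 1.** As $\delta\to0$, we have $V_T=(1+O(\delta))V_1/\bar T$ on pairs of minima. Lemmas A.1 and B.2 identify a unique subsequential rate function, which proves the large deviation principle. Positivity off the minima and the selection claim follow from (b).

Equation (9) gives

$$\bar TV_T(i,j)\le L(s)-L_i-\delta G_{s,i}(f)+O(\delta^2).$$

Paths within $\delta^2$ of the infimum have vanishing excess. Along subsequences, Lemma B.1 therefore gives

$$\bar TS_T(\phi)=S_1(\phi)-\frac\delta4\int f\|u\|^2+O(\delta^2)\ge L(s)-L_i-\delta G_{s,i}(f)-o(\delta).$$

The same expansion holds with $i$ and $j$ exchanged. Substitution in (10) proves (3). □

**Proof of Proposition 3.** Averaging translates cannot increase a maximum, which proves sufficiency.

For necessity, the convolutions of $\rho_{s,j}$ with probability measures form a convex subset of $L^1$. It is closed, because convergence of the convolutions forces tightness of the measures. If $\rho_{s,i}$ lies outside it, the Hahn–Banach theorem gives a bounded $g$ with

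$$(g*\rho_{s,i})(0)>\sup_t(g*\rho_{s,j})(t).$$

The profiles have equal mass, so we may add a constant to make $g$ nonnegative. Truncating $g$ to a large interval preserves the strict inequality. So does repeating the truncation with a sufficiently long period, since the profiles are integrable. The resulting $f$ has $G_{s,i}(f)>G_{s,j}(f)$. □

## C REALIZING EVERY ASSIGNMENT

Fix $K$ and $J$. Given mean-zero functions $f_1,\dots,f_K$ on $[0,1]$, let $f_\pi$ be their $K$-periodic concatenation in order $\pi$. Relative to the target $J(\pi)$, each tree edge has a near end and a far end. We show that an open dense set of regular losses admits such functions with

$$G_{s,\mathrm{far}}(f_\pi)>G_{s,\mathrm{near}}(f_\pi)\quad\text{for every tree edge }s\text{ and every }\pi.\tag{11}$$

**Regularity and openness.** Regular losses are dense in $\mathcal L$ by the usual transversality argument (Smale, 1961), which we recall for a fixed metric. Small perturbations supported in $O$ make the critical points there nondegenerate, with distinct values.

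If a branch misses the minima, choose a point $x_0\in O$ on it. Add $\chi(x)\langle y,x-x_0\rangle$, with $y$ perpendicular to the branch and $\chi$ a bump of small radius $r$. The derivative in $y$ of the outgoing transverse displacement is $-(\int\chi\,dt)I+O(r^2)$, where the integral is of order $r$. This derivative is invertible. The stable manifolds of the non-minima have measure zero, so almost every small $y$ sends the branch to a minimum. Repeat for the finitely many branches.

Near a regular loss, the stable manifold theorem shows that saddles and branches vary continuously, locally uniformly in time. Their ends and the barrier tree persist. The masses of the descent profiles also vary continuously, so the profiles are continuous in $L^1$. Thus (11) is an open condition. It remains to achieve it by an arbitrarily small $C^p$ perturbation of a regular loss, for each fixed $p\ge2$.

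**Chirps distinguish orders.** Choose a smooth $\chi$ supported in $(0,1)$ with $\int\chi^2=2$. For large $\omega$, set

$$f_a(x)=\chi(x)\cos\big(\omega a(1+x)^2\big),\qquad 1\le a\le K.$$

Consider the correlation at lag $y$ of two such functions, either of which may be reversed. Expand the product of the cosines. Each resulting phase, divided by $\omega$, has a nonzero constant second derivative, except for the difference phase when the indices agree. That phase has slope of magnitude at least $4$ for opposite orientations, and $2a|y|$ for equal orientations.

Van der Corput's estimate and integration by parts therefore bound the correlation by $O(\omega^{-1/2})$, unless both the index and the orientation agree and $|y|\le\omega^{-1/2}$. In that case it is at most $\|f_a\|_2^2=1+o(1)$, with equality at $y=0$.

Fix a representative of each order, and define the matched filter $w_\pi(t)=f_\pi(-t)\mathbf 1_{[0,K]}(t)$. Then $f_{\pi'}*w_\pi=o(1)$ uniformly outside distance $\omega^{-1/2}$ of the integers. Near an integer, it is at most $o(1)$ plus the number of slots in which the shifted orders agree. Its maximum is consequently $K+o(1)$ when $\pi'=\pi$, and at most $K-1+o(1)$ otherwise.

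Choose distinct offsets $y_\pi\in(0,1/2)$. For a branch $e$ of a tree edge, let $\Pi_e$ contain the orders for which $e$ leads to the far end. Put

$$w_e(t)=\sum_{\pi\in\Pi_e}w_\pi(t-y_\pi).$$

At any time, at most one summand makes a nonnegligible contribution to $f_\pi*w_e$. Hence

$$\max(f_\pi*w_e)\ge K-o(1)\ \ (\pi\in\Pi_e),\qquad \max(f_\pi*w_e)\le K-1+o(1)\ \ (\pi\notin\Pi_e).\tag{12}$$

**Placing the filters in the loss.** Let $\gamma$ and $\rho$ be the trajectory and profile of $e$. Shift time so that $\gamma([-1,K+2])$ lies near its saddle, inside $O$.

The filter $w_e$ is a finite sum of terms $b\cos(\omega\psi)$, with $b$ compactly supported and $\psi'$ bounded away from zero. Let $g$ be the corresponding sum of $-b\sin(\omega\psi)/(2\omega\psi')$. It is supported in $[0,K+1]$ and satisfies

$$-2g'=w_e+O(\omega^{-1}),\qquad \|g\|_{C^l}=O(\omega^{l-1})\quad(l\ge0).$$

Extend $g$ to a smooth function $U_e$ on a thin tube around this arc, constant in the normal directions near the arc. Choose the tubes disjoint and avoiding all critical points and all other branches. Set

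$$\varepsilon=\omega^{-p},\qquad \widetilde L=L+\varepsilon\sum_eU_e.$$

Then $\widetilde L\to L$ in $C^p$. The gradient of $U_e$ is tangent to $\gamma$. Thus, for large $\omega$, the critical points, critical values, branch curves and tree are unchanged.

The new trajectory is $\gamma(\sigma(t))$, where

$$\dot\sigma=1-\varepsilon g'(\sigma)/\rho(\sigma),\qquad \sigma(t)=t\ \text{ for }t\le0.$$

Integration by parts bounds every primitive $\int_0^\sigma g'/\rho$ by $O(1/\omega)$. It follows that $\sigma(t)-t=O(\varepsilon/\omega)$ uniformly. Differentiation along gradient flow gives $|\rho^{(l)}|\le C_l\rho$. The new profile $\widetilde\rho=\rho(\sigma)\dot\sigma^2$ therefore satisfies

$$\|\widetilde\rho-\rho-\varepsilon w_e\|_{L^1}=O(\varepsilon/\omega).$$

The same derivative bounds, with $p+1$ integrations by parts in each slot, give $\|f_\pi*\rho\|_\infty=O(\omega^{-p-1})$. The mean of each $f_a$ is also $O(\omega^{-p-1})$. Subtracting these means changes every gain by $o(\varepsilon)$. The gain of the perturbed branch is thus

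$$\varepsilon\max(f_\pi*w_e)+o(\varepsilon).$$

For large $\omega$, (12) proves (11). Intersecting the resulting open dense sets over the finitely many maps $J$ gives the set in Theorem 2.

**Implementation with two controls.** Let the two pairs have multipliers $h_\pm$ and temperatures $T_-<T_+$. Put

$$\bar T=\frac{h_-T_-+h_+T_+}{h_-+h_+}.$$

Choose $\delta$ small enough that every profile $\bar T(1+\delta f_\pi)$ lies between $T_-$ and $T_+$. Sum (3) along the tree path from $J(\pi)$ to any other minimum $l$. By (11), after decreasing $\delta$,

$$\bar T\big(E_l-E_{J(\pi)}\big)>L_l-L_{J(\pi)}\ge0.$$

Thus each profile has a unique balanced vector, which vanishes only at its target.

Divide each phase into short cells. In each cell, use first one control and then the other, in the proportions that reproduce the cell's mean temperature. As the cells shrink, the resulting profiles converge weakly in every order. Corollary A.2 gives one finite cell size that works for all orders and their cyclic shifts.

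Each phase has duration one and mean temperature $\bar T$. It therefore spends time $h_\pm/(h_-+h_+)$ at the two controls, which corresponds to $1/[\eta(h_-+h_+)]$ updates of each. Round the stage lengths to integers while keeping the two totals equal. This changes each duration by $O(\eta)$ and leaves the limiting profile unchanged. Theorem 2 follows. □

## D LONG RESTART CYCLES AT FULL AMPLITUDE

**Reduction to two costs.** By scaling the action, take $T_*=1$ and write $1/T=1+\beta$. Since $\beta\ge0$ and any fixed path fits into a stretch where $\beta$ is small, $V_T\to V_1$ on pairs of minima. Lemma B.2 applies.

Drop the indices from $\gamma_{s,i},\rho_{s,i},\lambda_i,m_i$, and define

$$e_P=\Big(\frac{\log P}{P}\Big)^q,\quad D_+=\frac{q\log P}{2\lambda},\quad D_-=\frac{q\log P}{2\nu},\quad \sigma_P=\frac{B'(D_-/P)}{P},$$

$$B_1=B(1),\qquad \kappa=\frac{\nu B_1}{2(1+B_1)},\qquad F_P=\min_{0\le D\le P}\big[\Delta B(D/P)+\kappa e^{-2\nu D}\big].$$

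We prove

$$V_{T^+}(i,j)=\Delta+(1+o(1))\Delta B(D_+/P),\tag{13}$$

$$V_{T^-}(i,j)=\Delta+F_P+\Delta\sigma_P(m+o(1)).\tag{14}$$

Both branches have the same $F_P$ and $\sigma_P$, so (10) then gives (4) and (5). The rates of nonglobal minima have positive limits by Lemma B.2, which gives the selection claims.

Comparison with $D=D_-$ shows that a minimizer defining $F_P$ satisfies $D\sim D_-$, and that $F_P\sim\Delta B(D_-/P)$. Its first-order condition gives $e^{-2\nu D}=O(\sigma_P)$. Note also that $\sigma_P\asymp e_P/\log P$.

**Upper bounds.** Nondegeneracy gives $\rho(t)\le Ce^{-2\lambda t}$ for $t\ge0$ and $\rho(t)\le Ce^{2\nu t}$ for $t\le0$. For restarts, take $a=D_+$ in (9). Times $t>D_+$ contribute $O(P^{-q})$ to $\int\beta(a-t)\rho(t)\,dt$. Dominated convergence on the remaining times gives the upper bound in (13).

For the reversal, let $D$ attain $F_P$, and set $r=e^{-\nu D}$ and $z=r/(1+B_1)$. Write $\Gamma(\xi)=\gamma(\nu^{-1}\log\xi)$. Climb along $\phi=\Gamma(\xi)$, where

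$$\xi(t)=re^{-\nu t}-(r-z)e^{\nu t}\quad(t\le0),\qquad \xi(t)=ze^{-\nu t}\quad(t\ge0).$$

Here $v=(\dot\xi+\nu\xi)\Gamma'(\xi)$. The norm of $\Gamma'$ is bounded and tends to one at zero. Consequently

$$\tfrac14\int(1+\beta)\|v\|^2=(1+o(1))\,\nu(r-z)^2/2.$$

By (6), the remaining action is $\Delta+\int\beta(t_\ell)\,d\ell$, where $t_\ell$ is the time at which the climb reaches loss $\ell$. Levels reached after time zero contribute at most $(1+o(1))B_1\nu z^2/2$. Together with the preceding term, this is at most $\kappa r^2+o(\sigma_P)$.

Let $s_\ell$ be the time at which $\gamma$ passes level $\ell$, so that $\int s_\ell\,d\ell=\Delta m$. For levels reached before time zero, $-t_\ell-D-s_\ell$ lies in $[0,\nu^{-1}\log(1+B_1)]$ and tends to zero for fixed $\ell$. Hence

$$\frac{\beta(t_\ell)-B(D/P)}{\sigma_P}\longrightarrow s_\ell.$$

The ratio is bounded above by the integrable function $C(1+|s_\ell|)^q$. These levels contribute at most $\Delta B(D/P)+\Delta\sigma_P(m+o(1))$, which proves the upper bound in (14).

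**Location of a nearly optimal climb.** For either cycle, take a path within $o(\sigma_P)$ of the infimum. Its action is $\Delta+X+Y$, where $X$ is its excess and $Y=\frac14\int\beta\|u\|^2$. The upper bounds give $X+Y=O(e_P)$.

It suffices to work along subsequences, so apply Lemma B.1. Translate time by a multiple of $P$ so that $|a|\le P/2$. Set $D=a$ for restarts and $D=-a$ for the reversal.

On the cold side of time zero, $\beta\ge B(1/4)>0$ for a duration $3P/4$. Since $Y\to0$ and $\rho$ is everywhere positive, claim 4 of the lemma forces $D\to+\infty$. The same claim then gives

$$Y\ge(1-o(1))\Delta B(D/P).\tag{15}$$

The path $\psi(t)=\phi(a-t)$, $t\ge0$, solves gradient descent with forcing of $L^2$ norm $O(\sqrt{e_P})$. It enters and remains in a neighborhood of $x_i$ on which $\nabla^2L\succeq\lambda I/2$. Therefore

$$\|\psi(t)-x_i\|\le Ce^{-\lambda t/2}+C\sqrt{e_P}\qquad(t\ge0).\tag{16}$$

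**Lower bound for restarts.** By (15), we need only show $D\ge(1-o(1))D_+$. We may assume $D\le D_+$.

On $[-1,0]$, both $u$ and $v$ have squared $L^2$ norm $O(e_P)$. Since $u-v=2\nabla L(\phi)$, some $t\in[D,D+1]$ satisfies $\|\psi(t)-x_i\|=O(\sqrt{e_P})$. On the other hand, near $x_i$,

$$\frac d{dt}\|\psi-\gamma\|\le-\big(\lambda-C\|\psi-x_i\|-C\|\gamma-x_i\|\big)\|\psi-\gamma\|+\|v(a-t)\|.$$

By (16), the correction to $\lambda$ has bounded integral up to time $D+1$. Local uniform convergence and Gronwall's inequality yield

$$\|\psi(t)-\gamma(t)\|\le o(1)e^{-\lambda t}+C\sqrt{e_P}\qquad(0\le t\le D+1).$$

The hypothesis $\|\gamma(t)-x_i\|\ge ce^{-\lambda t}$ now gives $e^{-\lambda D}=O(\sqrt{e_P})$. This is the required bound on $D$, and (13) follows.

**Cost near the saddle for the reversal.** Equation (15) and the upper bound give $D\le(1+o(1))D_-$. Split $Y=Y_-+Y_+$ at time zero.

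Let $\Xi$ be a smooth function whose zero set is the local stable manifold of $s$. Normalize it so that $\|\nabla\Xi(s)\|=1$ and $\Xi>0$ on $\gamma$. Then $\Xi(\gamma(t))\sim e^{\nu t}$ as $t\to-\infty$. Invariance of the manifold and nondegeneracy give, near $s$,

$$-\nabla L\cdot\nabla\Xi=\Lambda\Xi,\quad \Lambda=\nu+O(\|x-s\|),\qquad \|x-s\|^2\le C\Xi^2+C(L-L(s))_+.$$

By claims 2 and 3 of Lemma B.1, the function $\xi=\Xi(\phi)$ has a first zero $t_e>a+R_0$, and $t_e-a\to\infty$. The loss there is at least $L(s)$, so (8) gives $\int_{-\infty}^{t_e}\|v\|^2\le4X$. Up to that zero,

$$\dot\xi=-\Lambda\xi+\nabla\Xi\cdot v=\Lambda\xi+\nabla\Xi\cdot u.\tag{17}$$

The first equation, together with $L(\phi)\le L(s)+X$, gives

$$\|\phi(t)-s\|\le Ce^{-\nu(t-a)/2}+C\sqrt{e_P}\qquad(a+R_0\le t\le t_e).\tag{18}$$

Put $r=e^{-\nu D}$, $t_1=\min(0,t_e)$ and $z=\xi(t_1)$. Integrate the first equation of (17) from $a+R$ to $t_1$. As $P\to\infty$ and then $R\to\infty$, we have $e^{\nu R}\xi(a+R)\to1$. By (18) and $D=O(\log P)$, the integral of $|\Lambda-\nu|$ over this interval tends to zero. Cauchy–Schwarz therefore gives

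$$r\le(1+o(1))\big(z+\sqrt{2X/\nu}\big).$$

If $z>0$, integrate the second equation of (17) over $[0,\min(t_e,\sqrt P)]$. On this interval, $\Lambda=\nu+o(1)$ and $\beta\ge B_1-o(1)$. The terminal term is either zero or $O(e^{-\nu\sqrt P/2})=o(r)$. Thus

$$z\le(1+o(1))\sqrt{2Y_+/(\nu B_1)}+o(r).$$

Combining these inequalities and applying Cauchy–Schwarz once more yields

$$X+Y_+\ge(1-o(1))\kappa e^{-2\nu D}.\tag{19}$$

In particular, $D\sim D_-$.

**Cost of the earlier climb.** Let $t_\ell$ now denote the first time this path reaches loss $\ell$. For fixed $\ell\in(L_i,L(s))$, Lemma B.1 and (16) give $a-t_\ell\to s_\ell$.

Discard the levels within $Ce_P$ of either endpoint. For every remaining level, (16) gives $t_\ell>-P$, and (18) gives

$$t_\ell-a\le C+C\log_+\frac1{L(s)-\ell}.\tag{20}$$

By (6), $\|u\|^2/4$ dominates the rate of increase of the running maximum of $L(\phi)$. Integrating over the retained levels, we obtain

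$$Y_-\ge\int B\big((D+a-t_\ell)_+/P\big)\,d\ell.$$

Subtract $B(D/P)$ from the integrand and divide by $\sigma_P$. The result converges to $s_\ell$. Since $q\ge1$, it is bounded below by $-C(t_\ell-a)_+$, which has an integrable lower bound by (20). The discarded levels account for $O(e_P^2)=o(\sigma_P)$. Fatou's lemma gives

$$Y_-\ge\Delta B(D/P)+\Delta\sigma_P(m-o(1)).$$

Add (19). Its factor $1-o(1)$ can be absorbed by shifting $D$ by $o(1)$, which changes $B(D/P)$ by $o(\sigma_P)$. Hence

$$X+Y\ge F_P+\Delta\sigma_P(m-o(1)).$$

This proves (14) and completes the proof of Theorem 4. □
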